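\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\title{On irreversible equilibrium probabilities\\ with zero entropy production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equilibrium probability of a Lipschitz potential has zero entropy production only if it is reversible. We determine how far this extends to positive continuous Jacobians ($g$-functions). For every compact metric alphabet with at least two points, and every {\it a priori} probability of full support, we construct such a Jacobian, with variations at most $n^{-1/2+o(1)}$, which is shared by an ergodic probability and its time reversal, although the two are mutually singular. This probability carries a nonzero current and produces only $n^{o(1)}$ entropy in $n$ steps. The exponent $1/2$ is optimal, because no such example has square summable variations. The example is obtained from noisy observations of a reversible diffusion with infinitely many time scales.
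\end{abstract}

\section{Introduction}

The purpose of this paper is to find how regular a normalized potential must be for entropy production to detect irreversibility. We work in the thermodynamic formalism over a compact alphabet of \cite{LMMS}, where entropy production was introduced by Lopes and Mengue \cite{LM}.

Let $M$ be a compact metric space and let $\nu$ be an {\it a priori} probability, that is, a Borel probability on $M$ with full support. Let $\sigma$ be the shift on $\Omega=M^{\mathbb N}$. For $a\in M$ and $x=|x_1,x_2,\dots)\in\Omega$ we write $ax=|a,x_1,x_2,\dots)$. The variations of $f:\Omega\to\R$ are
\[\var_n f=\sup\{|f(x)-f(x')| \,:\, x_i=x_i' \text{ for } i\le n\},\qquad n\geq 0.\]

\begin{definition}
A \textbf{Jacobian} is a continuous function $J:\Omega\to(0,\infty)$ such that $\int J(ax)\,d\nu(a)=1$ for all $x$. Its Ruelle operator is $\cL_Jf(x)=\int J(ax)f(ax)\,d\nu(a)$. A probability $\mu$ on $\Omega$ has Jacobian $J$ if $\cL_J^*\mu=\mu$.
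\end{definition}

Thus positivity and continuity are part of our definition. The probabilities with Jacobian $J$ are shift-invariant. They are the equilibrium probabilities of the normalized potential $\log J$, and are also called $g$-measures.

The time reversal $\mu^-$ of an invariant probability $\mu$ is the invariant probability under which $(x_1,\dots,x_n)$ has the law that $(x_n,\dots,x_1)$ has under $\mu$, for all $n$. (It is $\theta_*\mu^-$ in the notation of \cite{LM}.) We call $\mu$ reversible if $\mu=\mu^-$. A function $\phi:M^4\to\R$ is \textbf{odd} if $\phi(a_4,a_3,a_2,a_1)=-\phi(a_1,a_2,a_3,a_4)$. In that case $\int\phi\,d\mu:=\int\phi(x_1,\dots,x_4)\,d\mu$ is a current: it changes sign under time reversal.

Let $\cH_n(\eta\,|\,\mu)$ be the Kullback-Leibler divergence $D_{KL}$ between the laws of the first $n$ coordinates under $\eta$ and under $\mu$.

\begin{definition}
The \textbf{entropy production} of a probability $\mu$ having a Jacobian is
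\[e_p(\mu)=\lim_{n\to\infty}\frac1n\,\cH_n(\mu\,|\,\mu^-).\]
\end{definition}

The limit exists by Lemma \ref{formula} below. For Lipschitz potentials, it is observed in Section 6 of \cite{LM} that
\begin{equation}\label{equiv}
e_p(\mu)=0\quad\Longleftrightarrow\quad \mu=\mu^-
\end{equation}
(see \cite{JQQ} for finite alphabets). The main tool of that section is the \textbf{involution kernel}. For a potential $A$, this is a function $W(y|x)$ of $y=(\dots,y_2,y_1|$ and $x\in\Omega$ such that
\begin{equation}\label{kernel}
A^-(ya):=A(ax)+W(y|ax)-W(ya|x)
\end{equation}
does not depend on $x$.

The variations of a Lipschitz potential decay exponentially. Much less is needed for \eqref{equiv}, as one sees from the uniqueness argument of Johansson and \"Oberg \cite{JO}.

\begin{proposition}\label{positive}
Let $\mu$ have Jacobian $J$. If $\sum_n(\var_n\log J)^2<\infty$, or if $\log J$ has a bounded involution kernel, then \eqref{equiv} holds.
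\end{proposition}

Our main result shows that the exponent $2$ cannot be increased, on any nontrivial alphabet.

\begin{theorem}\label{main}
Let $M$ be a compact metric space with at least two points and let $\nu$ be an a priori probability. There exist a Jacobian $J$, an ergodic probability $\mu$ and a constant $C$ such that, with $\Lambda(n)=\exp(C\sqrt{\log n}\,\log\log n)$:
\begin{enumerate}
\item $\var_n\log J\le \Lambda(n)/\sqrt n$ for all large $n$. In particular, $\sum_n(\var_n\log J)^p<\infty$ for every $p>2$.
\item Both $\mu$ and $\mu^-$ have Jacobian $J$, and $\cH_n(\mu\,|\,\mu^-)\le\Lambda(n)$ for all large $n$. In particular, $e_p(\mu)=0$.
\item $\int\phi\,d\mu>0$ for a continuous odd function $\phi:M^4\to\R$. In particular, $\mu$ and $\mu^-$ are mutually singular.
\end{enumerate}
\end{theorem}

The process and its reversal therefore have the same transition probabilities at every point, and opposite currents. The same threshold appears within the Lipschitz class, if one asks for a uniform lower bound on the entropy needed to sustain a current.

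\begin{corollary}\label{markov}
Let $M$ be finite, with at least two points. Given a sequence $v=(v_n)_{n\ge0}$, an odd function $\phi$ and $c>0$, let $e(v,\phi,c)$ be the infimum of $e_p(\mu)$ over the probabilities $\mu$ with $\int\phi\,d\mu\ge c$ which have a locally constant Jacobian satisfying $\var_n\log J\le v_n$ for all $n$. If $\sum v_n^2<\infty$, then $e(v,\phi,c)>0$ for all $\phi$ and $c$. On the other hand, $e(v,\phi,c)=0$ for some $\phi$, some $c>0$ and some $v$ with $v_n\le n^{-1/2+o(1)}$.
\end{corollary}

Let us compare these statements with earlier work. Maes, Redig and Verschuere \cite{MRV} considered the possibility of a current without entropy production, and excluded it for a large class of interacting particle systems. The equivalence \eqref{equiv} also holds for ergodic probabilities with the upper decoupling property (see \cite{BJPP} and Section 1.4 of \cite{BCJP}). It fails for general ergodic processes \cite{An}. To our knowledge, no counterexample with a positive continuous Jacobian was known, whatever its modulus of continuity.

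A counterexample requires a Jacobian with more than one equilibrium probability. The first such Jacobian is due to Bramson and Kalikow \cite{BK}. The result closest to ours is that of Berger, Hoffman and Sidoravicius \cite{BHS}, who found, for each $p>2$, one on four symbols with variations in $\ell^p$. In these examples the phases are exchanged by a permutation of the symbols, and the constructions control the conditional probabilities in one direction of time. Here the phases must be exchanged by time reversal, so the conditional probabilities in the two directions must be continuous and exactly equal. Even their simultaneous continuity is a delicate matter \cite{BFV}. One could start instead from a symmetric long-range interaction, but then the Jacobian may be discontinuous, as happens for Dyson models at low temperature \cite{BEEL}.

For finite alphabets, uniqueness, and hence \eqref{equiv}, also holds when $\limsup\sqrt n\,\var_n\log J<2$, by \cite{BCJO}. We do not decide whether $\Lambda(n)$ can be replaced by a large constant in item 1 of Theorem \ref{main}.

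Our example is obtained by observing, with noise, the first coordinate of a reversible diffusion $(Z_1,Z_2,\dots)$. The coordinates become slower and more strongly coupled along the chain, so a sign imposed at its far end survives. Changing this sign has the same effect on the observations as reversing time. The main work is to prove that, conditionally on {\it any} $n$ observations, the influence of the sign and of the more distant observations is at most $n^{-1/2+o(1)}$.

The proof uses several known ideas. Convexity of discretized Feynman-Kac measures goes back to Brascamp and Lieb \cite{BL}. It was used for the stability of filters by Stannat \cite{St} and, together with couplings, by Whiteley \cite{Wh}. The principle that observability can replace ergodicity of the signal is developed in \cite{vH}. Our exponential weights are in the manner of Combes and Thomas \cite{CT}.

Section \ref{secEP} contains the proof of Proposition \ref{positive} and deduces Corollary \ref{markov} from Theorem \ref{main}. In Section \ref{secex} we construct the example, and in Section \ref{secest} we prove the estimate on which it depends. A coupling lemma is proved in the appendix.

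\section{Entropy production for continuous Jacobians}\label{secEP}

We use two standard properties of the divergence. First, $\cH_n(\eta\,|\,\mu)$ increases to $D_{KL}(\eta\,|\,\mu)$. Second, $D_{KL}$ is jointly lower semicontinuous in the weak* topology.

For a Jacobian $J$ and $x\in\Omega$, the function
\[p_n^x(a_1,\dots,a_n)=\prod_{i=1}^nJ(a_i\cdots a_nx)\]
is a probability density with respect to $\nu^n$. If $\mu$ has Jacobian $J$, its first $n$ coordinates have the positive continuous density $p_n=\int p_n^x\,d\mu(x)$. Consequently,
\begin{equation}\label{average}
J_n(a_1,\dots,a_n):=\frac{p_n(a_1,\dots,a_n)}{p_{n-1}(a_2,\dots,a_n)}\quad\text{is an average over $x$ of}\quad J(a_1\cdots a_nx),
\end{equation}
and $J_n\to J$ uniformly.

\begin{lemma}\label{formula}
If $\mu$ has Jacobian $J$, then $e_p(\mu)=D_{KL}(\mu^-\,|\,\cL_J^*\mu^-)$. Hence $e_p(\mu)=0$ if and only if $\mu^-$ has Jacobian $J$.
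\end{lemma}

\begin{proof}
Reversing the coordinates gives $\cH_n(\mu\,|\,\mu^-)=\cH_n(\mu^-\,|\,\mu)$. By invariance,
\[\cH_n(\mu^-\,|\,\mu)-\cH_{n-1}(\mu^-\,|\,\mu)=\cH_n(\mu^-\,|\,\nu\times\mu^-)-\int\log J_n\,d\mu^-.\]
The right side converges to $D_{KL}(\mu^-\,|\,\nu\times\mu^-)-\int\log J\,d\mu^-$. This is the asserted value, because $\cL_J^*\mu^-$ has density $J$ with respect to $\nu\times\mu^-$.
\end{proof}

\begin{lemma}\label{two}
Let $\mu$ and $\eta$ have Jacobian $J$. Then almost every ergodic component of $\mu$ has Jacobian $J$. Moreover, for a constant $C$ depending only on $J$,
\[\cH_n(\mu\,|\,\eta)\le\sup_{x,x'}D_{KL}(p_n^x\nu^n\,|\,p_n^{x'}\nu^n)\le C\sum_{i=1}^n(\var_i\log J)^2.\]
\end{lemma}

\begin{proof}
If $B=\sigma^{-1}B$, then $\cL_J(1_Bf)=1_B\cL_Jf$, so $\int_B(\cL_Jf-f)\,d\mu=0$. Letting $f$ run over a countable dense subset of $C(\Omega)$ proves the first assertion.

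The first inequality follows from the joint convexity of $D_{KL}$. If $f,f'$ are probability densities on $M$ and $l=\log(f/f')$ satisfies $|l|\le v$, then
\[\int f\,l\,d\nu=\int f\,(e^{-l}-1+l)\,d\nu\le e^vv^2/2.\]
Applying this to each factor of $p_n^x$, by the chain rule, gives the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{positive}]
If $A=\log J$ has a bounded involution kernel, then \eqref{kernel} gives, for any $y$,
\[\log p_n^x(a_1,\dots,a_n)=\sum_{i=1}^nA^-(ya_1\cdots a_i)+W(ya_1\cdots a_n|x)-W(y|a_1\cdots a_nx).\]
Hence $|\log(p_n^x/p_n^{x'})|\le4\sup|W|$. Under either hypothesis, Lemma \ref{two} now shows that any two probabilities with Jacobian $J$ have finite divergence, and so are equivalent. Thus only one of them is ergodic, and by the ergodic decomposition there is only one altogether. The conclusion follows from Lemma \ref{formula}.
\end{proof}

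\begin{proof}[Proof of Corollary \ref{markov}, assuming Theorem \ref{main}]
Suppose that $\sum v_n^2<\infty$ and $e(v,\phi,c)=0$. The admissible functions $\log J$ are equicontinuous and bounded by $v_0$. Along a minimizing sequence we may therefore assume that the Jacobians converge uniformly to some $J$ and that the probabilities converge to some $\mu$. Then $\mu$ has Jacobian $J$, $\var_n\log J\le v_n$ and $\int\phi\,d\mu\ge c$. Lemma \ref{formula} and lower semicontinuity give $e_p(\mu)=0$, contradicting Proposition \ref{positive}.

Now take $J,\mu,\phi$ from Theorem \ref{main}, and put $v_i=\var_i\log J$ and $c=\int\phi\,d\mu$. For $n\ge4$ let $\eta$ be the stationary Markov measure of order $n-1$ which agrees with $\mu$ on the first $n$ coordinates. It satisfies $\int\phi\,d\eta=c$. Its Jacobian is $J_n$, and $\var_i\log J_n\le v_i$ by \eqref{average}. The reversal $\eta^-$ is the corresponding Markov approximation of $\mu^-$, so its Jacobian $J_n'$ is also an average of $J$ over cylinders of length $n$. By Lemma \ref{formula},
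\[e_p(\eta)=\int\log(J_n'/J_n)\,d\eta^-\le v_n\longrightarrow0.\qedhere\]
\end{proof}

\section{A hidden diffusion and the construction of the example}\label{secex}

We first describe how a real signal is observed in the alphabet $M$. For $x\in\Omega$ and an integer $t\ge0$, put $w_t(x)=(x_{t+1},\dots,x_{t+4})$. We denote by $\bar w$ the word $w\in M^4$ read backwards.

\begin{lemma}\label{channel}
After multiplying $\nu$ by a positive continuous probability density, we can find continuous functions $\phi\not\equiv0$, $\gamma$ and $\kappa$ on $M^4$, with $\phi(\bar w)=-\phi(w)$ and $\gamma(\bar w)=\gamma(w)$, and an integer $L$, such that
\[k(w,z)=1+z\phi(w)+z^2\gamma(w),\qquad |z|\le\pi/2,\]
has the following properties.
\begin{enumerate}
\item $1/2\le k\le2$, and the $\nu$-integral of $k(w,z)$ in the first letter of $w$, or in the last letter, equals $1$.
\item $-\partial_z^2\log k(w,z)\ge\kappa(w)$.
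\item For every $x\in\Omega$, the sum of $\kappa(w_t(x))$ over any $L$ or more consecutive values of $t$ is at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will find continuous $\phi_0\not\equiv0$ and $\gamma_0$, with the required symmetries and with zero integral in the first and in the last letter, such that the sum of $(\phi_0^2-2\gamma_0)(w_t(x))$ over any five consecutive $t$ is at least $1/6$. This is enough. Indeed, for $\phi=\alpha\phi_0$ and $\gamma=\alpha^2\gamma_0$ we have, uniformly,
\[-\partial_z^2\log k=\alpha^2(\phi_0^2-2\gamma_0)+O(\alpha^3).\]
We then take $\kappa=\alpha^2(\phi_0^2-2\gamma_0-1/60)$, with $\alpha>0$ small, and $L$ large.

Suppose first that $M$ is disconnected. Choose a continuous surjection $f:M\to\{-1,1\}$ and reweight $\nu$ so that $\int f\,d\nu=0$. Put
\[\phi_0=\tfrac12f(a_1)f(a_4)\big(f(a_2)-f(a_3)\big),\qquad\gamma_0=-\tfrac1{12}f(a_1)f(a_4).\]
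Then $\phi_0^2-2\gamma_0=1_{f(a_2)\ne f(a_3)}+\frac16f(a_1)f(a_4)$. Consider the five windows of a word $x_1\cdots x_8$. If $f$ is not constant on $x_2,\dots,x_7$, their sum is at least $1-5/6$. Otherwise the three middle windows contribute $3/6$, and the other two at least $-2/6$.

Suppose now that $M$ is connected. Rescaling the distance to a point gives a continuous surjection $f:M\to[0,2\pi]$. Let $\Phi=(\cos f,\sin f,\cos2f,\sin2f)$. For each nonzero $\xi\in\R^4$, the function $\xi\cdot\Phi$ is positive on a nonempty open set. The convex function $\xi\mapsto\int e^{\xi\cdot\Phi}d\nu$ therefore tends to infinity along every ray, and has a minimum. Reweighting $\nu$ by a multiple of $e^{\xi\cdot\Phi}$, with $\xi$ a minimizer, we get $\int\Phi\,d\nu=0$. Put
\[\phi_0=\sin\big(f(a_4)-f(a_1)\big),\qquad\gamma_0=-\tfrac14\cos\big(2f(a_4)-2f(a_1)\big).\]
Then $\phi_0^2-2\gamma_0=1/2$.
\end{proof}

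The change of $\nu$ is harmless. If $J$ is a Jacobian for $\nu'=u\nu$, then $u(x_1)J(x)$ is a Jacobian for $\nu$. It has the same Ruelle operator, and its logarithm has the same variations for $n\ge1$. From now on we use the a priori probability given by Lemma \ref{channel}.

\medskip

We turn to the signal. Let $R\ge2$ be a large constant, to be chosen in Section \ref{secest}, and set
\[b_j=j^3,\qquad s_j=R^{-j(j+1)/2},\qquad j\ge0.\]
Thus $s_{j-1}/s_j=R^j$ and $s_{j-1}s_j=R^{-j^2}$. Fix an integer $N$ and a sign $\zeta\in\{-1,1\}$. For $z\in Q=(-\pi/2,\pi/2)^N$, with the conventions $z_0=0$ and $z_{N+1}=\zeta$, define
\[\psi(z)=\prod_{j=1}^N\cos^2z_j\cdot\exp\Big(\sum_{j=1}^Nb_jz_jz_{j+1}\Big),\qquad h_j=b_{j-1}z_{j-1}+b_jz_{j+1}.\]
Since $\partial_j\log\psi=h_j-2\tan z_j$, we have $\frac12\sum_js_j^2\partial_j^2\psi=V\psi$, where
\begin{equation}\label{V}
V(z)=\sum_{j=1}^Ns_j^2F(z_j,h_j),\qquad F(z,h)=\tfrac12h^2-2h\tan z+\tan^2z-1.
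\end{equation}
Note that $V$ is bounded below on $Q$.

Let $B$ have independent Brownian coordinates with variances $s_j^2t$, and let $\tau$ be its exit time from $Q$. Then
\begin{equation}\label{FK}
\E_z\Big[\psi(B(t))\,e^{-\int_0^tV(B)}\,1_{\tau>t}\Big]=\psi(z),\qquad z\in Q.
\end{equation}
To see this, apply It\^o's formula up to the exit times from smaller cubes. Bounded convergence then gives \eqref{FK}, because $\psi$ vanishes on $\partial Q$ and $V$ is bounded below.

Let $\mathbb W$ be the law of $(B(t))_{0\le t\le m}$ with Lebesgue measure as initial distribution. It is invariant under $t\mapsto m-t$, and so is
\begin{equation}\label{path}
d\Pi_m=\frac{1}{\int_Q\psi^2}\;\psi(B(0))\,\psi(B(m))\,e^{-\int_0^mV(B)}\,1_{\tau>m}\,d\mathbb W.
\end{equation}
By \eqref{FK} and the Markov property, $\Pi_m$ is a probability whose restriction to $[0,m-1]$ is $\Pi_{m-1}$. By symmetry, so is its restriction to $[1,m]$. These probabilities therefore define a stationary reversible process $Z(t)$, whose law at a fixed time is proportional to $\psi^2$. Let $P_{N,\zeta}$ be the law of $(Z_1(0),Z_1(1),Z_1(2),\dots)$. Changing $\zeta$ to $-\zeta$ changes $Z$ to $-Z$.

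\begin{lemma}\label{sign}
For $\zeta=1$ we have $\E Z_1(0)\ge c_0$, where $c_0>0$ does not depend on $N$.
\end{lemma}

\begin{proof}
Let $y_j=|Z_j(0)|$ and $y_{N+1}=1$. Given $y$, the $N$ products of consecutive signs are independent, with means $\tanh(2b_jy_jy_{j+1})$. Hence
\[\E[Z_1(0)\,|\,y]=y_1\prod_{j=1}^N\tanh(2b_jy_jy_{j+1}).\]
Let $\E^0$ refer to independent $y_1,\dots,y_N$, each with density proportional to $\cos^4$ on $(0,\pi/2)$. With respect to this law, $y$ has a density proportional to $\prod_j\cosh(2b_jy_jy_{j+1})$, which is increasing in each variable. Increasing functions of independent variables are nonnegatively correlated (Harris' inequality), so
\[\E Z_1(0)\ge\E^0[y_1]\prod_{j=1}^N\E^0\tanh(2b_jy_jy_{j+1}).\]
The factors are bounded below by a positive absolute constant. Since $1-\tanh u\le u^{-1/2}$ and $\E^0y_1^{-1/2}<\infty$, the $j$-th factor is also at least $1-Cj^{-3/2}$. The lemma follows.
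\end{proof}

Choose a sequence $N\to\infty$ along which $P_{N,1}$ and $P_{N,-1}$ converge weakly. The limits $P_1$ and $P_{-1}$ are laws of stationary reversible sequences $(Y_t)_{t\ge0}$ in $[-\pi/2,\pi/2]$, exchanged by $Y\mapsto-Y$. We write $\E_\zeta$ for the expectation under $P_\zeta$. By stationarity and item 1 of Lemma \ref{channel}, the functions
\[f_m^\zeta(x)=\E_\zeta\prod_{t=0}^mk(w_t(x),Y_t)\]
are the densities, with respect to $\nu^{m+4}$, of the first $m+4$ coordinates of an invariant probability $\eta_\zeta$ on $\Omega$. From $k(\bar w,z)=k(w,-z)$, the reversibility of $Y$ and Lemma \ref{sign}, we get
\begin{equation}\label{reversal}
(\eta_1)^-=\eta_{-1},\qquad\int\phi\,d\eta_1=\E_1[Y_0]\int\phi^2\,d\nu^4>0.
\end{equation}
In the second identity we used that $\phi$ and $\phi\gamma$ are odd.

We will show that the ratios
\begin{equation}\label{ratio}
K_m^\zeta(x)=\frac{f_m^\zeta(x)}{f_{m-1}^\zeta(\sigma x)}=\frac{\E_\zeta\big[k(w_0(x),Y_0)\prod_{t=1}^mk(w_t(x),Y_t)\big]}{\E_\zeta\big[\prod_{t=1}^mk(w_t(x),Y_t)\big]}
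\end{equation}
converge uniformly to a limit which does not depend on $\zeta$. Each $K_m^\zeta$ is a Jacobian with values in $[1/2,2]$.

\begin{proposition}\label{estimate}
If $R$ is large enough, there is a constant $C$ with the following property. For all large $n$, all $n\le m\le2n$, all signs $\zeta,\zeta'$ and all $x,x'\in\Omega$ with the same first $n+4$ coordinates,
\[|K_m^\zeta(x)-K_m^{\zeta'}(x')|\le\omega(n):=n^{-1/2}\exp\big(C\sqrt{\log n}\,\log\log n\big).\]
\end{proposition}

The proof is given in the next section.

\begin{proof}[Proof of Theorem \ref{main}]
Let $n$ be large and $n\le m\le2n$. Integrate the identity $f_m^\zeta=K_m^\zeta\cdot f_{m-1}^\zeta\circ\sigma$ in the last $m-n$ coordinates. This shows that $K_n^\zeta(x)$ is an average of values $K_m^\zeta(x')$, where $x'$ and $x$ have the same first $n+4$ coordinates. By Proposition \ref{estimate}, $\sup|K_n^\zeta-K_m^{\zeta'}|\le\omega(n)$. Since $\omega(2n)/\omega(n)\to2^{-1/2}$, it follows that for every $m\ge n$,
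\[\sup|K_n^\zeta-K_m^{\zeta'}|\le\sum_{i\ge0}\omega(2^in)\le C\omega(n).\]
So $K_n^1$ and $K_n^{-1}$ converge uniformly to one Jacobian $J$, with $1/2\le J\le2$ and $\var_{n+4}J\le2C\omega(n)$. This gives item 1.

If $f$ is continuous and depends on the first $m+4$ coordinates, then
\[\int f\,d\eta_\zeta=\iint K_m^\zeta(ax)f(ax)\,d\nu(a)\,d\eta_\zeta(x).\]
Letting $m\to\infty$, we see that $\eta_1$ and $\eta_{-1}$ have Jacobian $J$. Time reversal is an affine homeomorphism of the set of invariant probabilities, so it carries the ergodic decomposition of $\eta_1$ to that of $\eta_{-1}$. By Lemma \ref{two}, for almost every component $\mu$ of $\eta_1$, both $\mu$ and $\mu^-$ have Jacobian $J$. By \eqref{reversal} we can choose such a component with $\int\phi\,d\mu>0$. Then $\mu$ and $\mu^-$ are distinct and ergodic, which gives item 3.

Finally, Lemma \ref{two} and item 1 yield $\cH_n(\mu\,|\,\mu^-)\le C\Lambda(n)^2\log n$. Enlarging the constant in $\Lambda$ gives item 2.
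\end{proof}

\section{Continuity of the Jacobian}\label{secest}

In this section we prove Proposition \ref{estimate}. Fix $n,m,x,x',\zeta,\zeta'$ as in its statement, with $n\ge L$. It suffices to prove the bound when $P_\zeta$ and $P_{\zeta'}$ are replaced in \eqref{ratio} by $P_{N,\zeta}$ and $P_{N,\zeta'}$, uniformly in $N>n$.

We begin by discretizing time. Let $1/\varepsilon$ be a positive integer and let $\T=\varepsilon\mathbb Z\cap[0,m]$. For $u:\T\to\R$ put
\[\|u\|^2=\varepsilon\sum_{t\in\T}u(t)^2,\qquad\|Du\|^2=\frac1\varepsilon\sum_{t\in\T,\,t<m}\big(u(t+\varepsilon)-u(t)\big)^2,\qquad\|u\|_\infty=\max_\T|u|.\]
On $Q^\T$ consider the function
\begin{equation}\label{H}
H(z)=\sum_{j=1}^N\frac{\|Dz_j\|^2}{2s_j^2}+\varepsilon\sum_{t\in\T}V(z(t))-\sum_{t=1}^m\log k(w_t(x),z_1(t))-\sum_{t\in\{0,m\}}\log\psi(z(t)),
\end{equation}
where the third sum is over integers. As $\varepsilon\to0$,
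\[\prod_{t\in\T}1_Q(B(t))\,e^{-\varepsilon V(B(t))}\longrightarrow1_{\tau>m}\,e^{-\int_0^mV(B)}\]
boundedly and almost everywhere, since the paths which touch $\partial Q$ without leaving $\overline Q$ form a null set. By \eqref{path}, the ratio \eqref{ratio} for $P_{N,\zeta}$ is therefore the limit, as $\varepsilon\to0$, of the mean of $k(w_0(x),z_1(0))$ under the density proportional to $e^{-H}$. We may also restrict this density to $[-r,r]^{N\times\T}$, and let $r\uparrow\pi/2$ before $\varepsilon\to0$.

Define $H'$ in the same way from $x'$ and $\zeta'$. Lemma \ref{coupling} in the appendix provides random points $Z,Z'$ of $[-r,r]^{N\times\T}$, with densities proportional to $e^{-H}$ and $e^{-H'}$, such that $\Delta=Z-Z'$ satisfies
\begin{equation}\label{monotone}
\E\Big[\Delta_i(t)\Big(\frac{\partial H}{\partial z_i(t)}(Z)-\frac{\partial H'}{\partial z_i(t)}(Z')\Big)\Big]\le0\qquad(1\le i\le N,\ t\in\T).
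\end{equation}
We have $w_0(x)=w_0(x')$, and $k$ is Lipschitz in $z$. Hence it is enough to show that
\begin{equation}\label{goal}
\E\,\Delta_1(0)^2\le n^{-1}\exp\big(C\sqrt{\log n}\,\log\log n\big),
\end{equation}
uniformly in $N,\varepsilon,r,m,x,x',\zeta,\zeta'$. Until $R$ is fixed, the positive constants $c,C$ depend only on the objects in Lemma \ref{channel}.

For an expression $f$, let $\delta f$ be its value at $(Z,\zeta)$ minus its value at $(Z',\zeta')$. Put $\Delta_0=0$ and $\Delta_{N+1}=\zeta-\zeta'$, so that $|\Delta_i|\le\pi$ for all $i$. Given $\lambda\in[0,1]$, define
\[u_i(t)=e^{-\lambda t}\Delta_i(t),\qquad g_i(t)=e^{-\lambda t}\sqrt{(\delta h_i(t))^2+(\delta\tan z_i(t))^2},\]
with $g_{N+1}=0$. For $1\le j\le N$ define
\[X_j=\sum_{i=1}^j\Big(s_i^{-2}\|Du_i\|^2+s_{i-1}^2\|u_i\|^2+s_i^2\|g_i\|^2\Big),\qquad\cE_j(\lambda)=\E X_j.\]
These quantities are finite because $r<\pi/2$. For the first $j$ coordinates we will use decay rates up to
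\[\lambda_j=s_{j-1}s_j/R=R^{-j^2-1}.\]

The potential $V$ is not convex. However, its $j$-th term is strictly convex in $h_j$, and so in $z_{j+1}$. This will compensate for the lack of convexity of the next term, which has a much smaller coefficient. The observations do the same for the first term.

\begin{lemma}\label{convex}
For $1\le i\le N$, at every time in $\T$,
\[\Delta_i\,\delta F_z(z_i,h_i)+\delta h_i\,\delta F_h(z_i,h_i)\ge\tfrac15\big((\delta h_i)^2+(\delta\tan z_i)^2\big)-Cb_i^4\Delta_i^2.\]
\end{lemma}

\begin{proof}
Put $S=1+\tan^2z$. By \eqref{V}, the Hessian of $F$ in the direction $(\alpha,\beta)$ is
\[\beta^2-4S\alpha\beta+(6S^2-4S-4hS\tan z)\,\alpha^2.\]
We have $4S|\alpha\beta|\le\frac45\beta^2+5S^2\alpha^2$ and
\[4S+4|hS\tan z|\le4(1+|h|)S^{3/2}\le\tfrac45S^2+C(1+|h|)^4.\]
The Hessian is thus at least $\frac15(\beta^2+S^2\alpha^2)-C(1+|h|)^4\alpha^2$. Integrate it along the segment joining the two values of $(z_i,h_i)$, with $(\alpha,\beta)=(\Delta_i,\delta h_i)$. On this segment $|h|\le\pi b_i$. The mean of $S\Delta_i$ along it is $\delta\tan z_i$, so the mean of $S^2\Delta_i^2$ is at least $(\delta\tan z_i)^2$.
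\end{proof}

\begin{lemma}\label{energy}
If $R$ is large enough, then for $1\le j\le N$ and $0\le\lambda\le\lambda_j$,
\[\cE_j(\lambda)\le C\,\E\Big[b_j^2s_j^2\|u_{j+1}\|^2+b_js_{j+1}^2\|u_j\|\|g_{j+1}\|+\sum_{i=1}^jb_i\|u_i\|_\infty\|u_{i+1}\|_\infty\Big]+Cne^{-2\lambda n}.\]
\end{lemma}

\begin{proof}
Multiply \eqref{monotone} by $e^{-2\lambda t}$ and sum over $i\le j$ and $t\in\T$. We obtain $\E[I_1+I_2+I_3+I_4]\le0$, where $I_1,\dots,I_4$ come from the four terms of \eqref{H}. We bound each of them from below.

\smallskip
{\it The gradient term.} Apply the identity
\[(\chi^2a-\tilde\chi^2\tilde a)(a-\tilde a)=(\chi a-\tilde\chi\tilde a)^2-(\chi-\tilde\chi)^2a\tilde a\]
with $\chi,\tilde\chi$ and $a,\tilde a$ the values of $e^{-\lambda t}$ and of $\Delta_i$ at two adjacent times. Since $(\chi-\tilde\chi)^2\le2\lambda^2\varepsilon^2\chi\tilde\chi$, and $\lambda\le\lambda_i$ for $i\le j$, we get
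\begin{equation}\label{I1}
I_1\ge\sum_{i\le j}s_i^{-2}\big(\|Du_i\|^2-2\lambda^2\|u_i\|^2\big)\ge\sum_{i\le j}s_i^{-2}\|Du_i\|^2-2R^{-2}X_j.
\end{equation}

{\it The potential.} Write $F^i=F(z_i,h_i)$. The chain rule gives, at each time,
\[\sum_{i\le j}\Delta_i\,\delta\partial_iV=\sum_{i\le j}s_i^2\big(\Delta_i\,\delta F_z^i+\delta h_i\,\delta F_h^i\big)-b_js_j^2\Delta_{j+1}\,\delta F_h^j+b_js_{j+1}^2\Delta_j\,\delta F_h^{j+1},\]
where the last term is absent if $j=N$. Here $\delta F_h^i=\delta h_i-2\,\delta\tan z_i$. Also $b_i^4s_i^2=i^{12}R^{-2i}s_{i-1}^2\le CR^{-2}s_{i-1}^2$. By Lemma \ref{convex},
\begin{equation}\label{I2}
I_2\ge\frac15\sum_{i\le j}s_i^2\|g_i\|^2-CR^{-2}X_j-3b_js_j^2\|u_{j+1}\|\|g_j\|-3b_js_{j+1}^2\|u_j\|\|g_{j+1}\|.
\end{equation}

{\it The observations.} We have $w_t(x)=w_t(x')$ for $t\le n$, and $\partial_z\log k$ is bounded. Item 2 of Lemma \ref{channel} gives
\[I_3\ge\sum_{t=1}^m\kappa(w_t(x))\,u_1(t)^2-Cne^{-2\lambda n}.\]
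Divide $[0,m]$ into intervals $[a,a']$ with integer endpoints and lengths between $L$ and $2L$. Let $d^2$ be the part of $\|Du_1\|^2$ coming from one such interval. On that interval $|u_1(t)-u_1(a)|\le\sqrt{2L}\,d$. By item 3 of Lemma \ref{channel},
\[\sum_{t=a+1}^{a'}\kappa(w_t(x))\,u_1(t)^2\ge u_1(a)^2-C\big(|u_1(a)|\,d+d^2\big)\ge\tfrac12u_1(a)^2-Cd^2.\]
The part of $\|u_1\|^2$ coming from the same interval is at most $C(u_1(a)^2+d^2)$. Summing, and recalling that $s_1=1/R$, we obtain
\begin{equation}\label{I3}
I_3\ge c\|u_1\|^2-C\|Du_1\|^2-Cne^{-2\lambda n}\ge c\|u_1\|^2-CR^{-2}X_j-Cne^{-2\lambda n}.
\end{equation}

{\it The endpoints.} Since $-\partial_i\log\psi=2\tan z_i-h_i$ and $\tan$ is increasing,
\begin{equation}\label{I4}
I_4\ge-4\sum_{i\le j}b_i\|u_i\|_\infty\|u_{i+1}\|_\infty.
\end{equation}

It remains to check that the positive terms control $X_j$. From $b_i\Delta_{i+1}=\delta h_i-b_{i-1}\Delta_{i-1}$ we get $|u_{i+1}|\le g_i+|u_{i-1}|$ for $1\le i\le N$. Therefore
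\[\sum_{i\le j}s_{i-1}^2\|u_i\|^2\le\|u_1\|^2+2\sum_{i\le j}s_i^2\|g_i\|^2+2\sum_{i\le j}s_{i+1}^2\|u_i\|^2,\]
and the last term is at most half of the left side. So the positive terms on the right of \eqref{I1}, \eqref{I2} and \eqref{I3} add up to at least $c_1X_j$, with $c_1>0$ independent of $R$. For large $R$, the terms $CR^{-2}X_j$ add up to at most $c_1X_j/4$. Finally,
\[3b_js_j^2\|u_{j+1}\|\|g_j\|\le\tfrac14c_1X_j+Cb_j^2s_j^2\|u_{j+1}\|^2.\]
Adding \eqref{I1}--\eqref{I4} and taking expectations proves the lemma.
\end{proof}

For $n$ large, let $q$ be the integer such that
\[R^{(q+1)^2}\le n<R^{(q+2)^2}.\]
Then $q<N$. For $j\le q$ we abbreviate $\cE_j=\cE_j(\lambda_j)$.

\begin{lemma}\label{trace}
Let $R$ be large enough, and let $n$ be large in terms of $R$. For $1\le j\le q$ and $\lambda=\lambda_j$,
\begin{equation}\label{sup}
\sum_{i\le j}R^i\,\E\|u_i\|_\infty^2\le2\cE_j
\end{equation}
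and
\begin{equation}\label{step}
\cE_j\le Cb_j^2\,\E\Big[s_j^2\|u_{j+1}\|^2+R^{-j}\|u_{j+1}\|_\infty^2\Big]+Cb_js_{j+1}^2\,\E\big[\|u_j\|\|g_{j+1}\|\big]+Cn^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
The maximum of $u^2$ is at most its minimum plus its total variation. Hence $\|u\|_\infty^2\le m^{-1}\|u\|^2+2\|u\|\|Du\|$. Multiply by $R^i=s_{i-1}/s_i$ and use $m^{-1}\le s_{i-1}s_i$. This gives
\[R^i\|u\|_\infty^2\le2\big(s_{i-1}^2\|u\|^2+s_i^{-2}\|Du\|^2\big),\]
and \eqref{sup} follows.

Let $C_0$ be the constant of Lemma \ref{energy}. Since $b_i\le CR^{i-1}$,
\[C_0\sum_{i\le j}b_i\|u_i\|_\infty\|u_{i+1}\|_\infty\le\Big(\frac CR+\frac18\Big)\sum_{i\le j}R^i\|u_i\|_\infty^2+Cb_j^2R^{-j}\|u_{j+1}\|_\infty^2.\]
For large $R$, \eqref{sup} shows that the first term on the right has expectation at most $\cE_j/2$. Moreover $\lambda_jn\ge R^{2q}$, while $\log n<(q+2)^2\log R$. So $ne^{-2\lambda_jn}\le n^{-2}$ for large $n$, and \eqref{step} follows from Lemma \ref{energy}.
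\end{proof}

We now fix $R$, and allow the constants to depend on it. For $0<\lambda\le1$ we have $\|e^{-\lambda t}\|^2\le2/\lambda$. In particular,
\begin{equation}\label{weight}
s_j^2\,\|e^{-\lambda_jt/2}\|^2\le CR^{-j}.
\end{equation}
The next lemma bounds $\cE_j$ at a level slightly below $q$. Some argument is needed here, because the functions $g_i$ are not bounded uniformly in $r$.

\begin{lemma}\label{start}
Let $q'=q-\lceil\log_2\log n\rceil$. Then $\cE_{q'}\le C$ for all large $n$.
\end{lemma}

\begin{proof}
First apply Lemma \ref{energy} with $\lambda=0$. We have $\|u_i\|_\infty\le\pi$, $\|u_i\|^2\le Cn$ and $b_js_j\le C$. By Young's inequality,
\[\cE_j(0)\le C(n+j^4)+\tfrac12\cE_{j+1}(0),\qquad1\le j\le N,\]
where $\cE_{N+1}(0):=0$. Iterating, we get $\cE_{q+1}(0)\le C(n+q^4)\le Cn$.

Next consider \eqref{step}. By \eqref{weight} and $|\Delta_i|\le\pi$, its first term is at most $Cb_j^2R^{-j}\le C$, and $b_js_{j+1}\|u_j\|\le C$. The norm $\|g_{j+1}\|$ can only increase when $\lambda$ decreases. Hence
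\[\cE_j\le C\Big(1+\sqrt{\cE_{j+1}(\lambda')}\Big)\qquad\text{for } j\le q \text{ and } 0\le\lambda'\le\lambda_j.\]
Taking $j=q$ and $\lambda'=0$ gives $\cE_q\le n$ for large $n$. For $j<q$ take $\lambda'=\lambda_{j+1}$. Assuming $C\ge1$, the numbers $a_j=\max(1,\cE_j)/(2C)^2$ then satisfy $a_j\le\sqrt{a_{j+1}}$. Thus $a_{q'}\le n^{2^{-(q-q')}}\le e$.
\end{proof}

\begin{lemma}\label{contract}
For $1\le j<q$ we have $\cE_j\le Cj^6R^{-2j}\cE_{j+1}+Cn^{-2}$.
\end{lemma}

\begin{proof}
Let $\tilde u(t)=e^{-\lambda_{j+1}t}\Delta_{j+1}(t)$. By \eqref{sup} at level $j+1$, we have $\E\|\tilde u\|_\infty^2\le2R^{-j-1}\cE_{j+1}$. Since $\lambda_{j+1}\le\lambda_j/2$, the function $u_{j+1}$ in \eqref{step} satisfies $|u_{j+1}(t)|\le e^{-\lambda_jt/2}\|\tilde u\|_\infty$. By \eqref{weight}, the first term of \eqref{step} is at most $Cb_j^2R^{-2j}\cE_{j+1}$.

By the Cauchy-Schwarz inequality, the second term is at most
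\[Cb_j\frac{s_{j+1}}{s_{j-1}}\sqrt{\cE_j\cE_{j+1}}\le\tfrac12\cE_j+Cb_j^2R^{-4j}\cE_{j+1}.\qedhere\]
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{estimate}]
Apply Lemma \ref{contract} for $j=1,\dots,q'-1$, and then Lemma \ref{start}. We obtain
\[\cE_1\le C^{q'}(q'!)^6\big(R^{-q'(q'-1)}+n^{-2}\big).\]
Since $q'=\sqrt{\log n/\log R}+O(\log\log n)$, the right side is at most $n^{-1}\exp(C\sqrt{\log n}\log\log n)$. By \eqref{sup}, $\E\,\Delta_1(0)^2\le\cE_1$. This proves \eqref{goal}.
\end{proof}

\section{Appendix: a coupling of two densities on a cube}

The following lemma is a stationary form of the usual synchronous coupling of Langevin diffusions. We prove it using finite Markov chains.

\begin{lemma}\label{coupling}
Let $H$ and $H'$ be of class $C^2$ in a neighbourhood of $[-r,r]^d$. There exist random points $Z,Z'$ of this cube, with densities proportional to $e^{-H}$ and $e^{-H'}$, such that
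\[\E\big[(Z_i-Z_i')\big(\partial_iH(Z)-\partial_iH'(Z')\big)\big]\le0,\qquad i=1,\dots,d.\]
\end{lemma}

\begin{proof}
Let $\rho>0$ be small, with $r/\rho$ an integer. On the grid $\rho\mathbb Z^d\cap[-r,r]^d$ consider the continuous time chain which jumps from $z$ to $z\pm\rho e_i$ at rate
\[\rho^{-2}\exp\Big(\frac{H(z)-H(z\pm\rho e_i)}2\Big)=\rho^{-2}\mp\frac{\partial_iH(z)}{2\rho}+O(1).\]
Jumps out of the cube are suppressed. The chain is irreducible, and is reversible for the weights $e^{-H}$. Define a second chain from $H'$. Couple them as follows: for each $i$ and each sign, the chains jump together at the smaller of the two rates, and the chain with the larger rate jumps alone at the excess rate.

Fix $i$ and a state $(z,z')$, and put $a=z_i-z_i'$ and $\beta=\partial_iH(z)-\partial_iH'(z')$. We claim that the jumps by $+\rho e_i$ contribute at most $-a\beta+O(\rho)$ to the coupled generator applied to $a^2$. There are three cases.

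If neither jump is suppressed and the rates are $c,c'$, the contribution is
\[2\rho a(c-c')+\rho^2|c-c'|=-a\beta+O(\rho).\]
If both are suppressed, then $a=0$ and the contribution is zero. If exactly one is suppressed, then $|a|\ge\rho$, and the other jump decreases $|a|$ by $\rho$ at rate at least $\rho^{-2}/2$. The contribution is then at most $-|a|/(2\rho)$, which is at most $-a\beta$ for small $\rho$.

The same bound holds for the jumps by $-\rho e_i$, and no other jump changes $a$. Under a stationary law of the coupled chain the generator has mean zero, so $\E[a\beta]\le O(\rho)$ for every $i$. The marginals of this law are the normalized weights $e^{-H}$ and $e^{-H'}$ on the grid. Any weak limit point as $\rho\to0$ is the required coupling.
\end{proof}

\end{document}
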